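# Asymptotically Sharp Safety Limits for Linearized Mixed-Autonomy Traffic with Delays and Driver Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters let a connected and automated vehicle (CAV) protect the human-driven vehicles (HVs) behind it despite actuator and sensor delays. Their safety regions have been measured by simulation. We ask for the largest region that any controller can reach. We consider a linearized, string-unstable chain of $N$ followers that starts at equilibrium behind a steady head vehicle. The driver in a fixed position $k$ makes an acceleration error, the CAV's acceleration is bounded, and measurements are delayed but exact. We find the largest tolerable error up to a factor $1+o(1)$ as $N\to\infty$. For identical drivers it is an explicit constant times $N^{-k/2}\exp(-2\sqrt{bN\tau})$, where $\tau>0$ is the sum of the two delays and $b$ is an integral of one driver's logarithmic gain. The bound covers all deterministic causal controllers. It is attained asymptotically by linear controllers that use only the speeds of the CAV and the last follower. Without delay, the tolerable error is at least an inverse power of $N$. With delay and measurement errors proportional to the driver's error bound, it is exponentially small.

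## I. Introduction

A connected and automated vehicle (CAV) can regulate the traffic behind it, because each human driver reacts to the vehicle ahead. Under a generic condition, the linearized chain is controllable from the CAV and observable from the speed of its last member [11]. Safety-critical traffic control [16] uses this influence to protect the following human-driven vehicles (HVs) through control barrier functions (CBFs). Zhao and Yu [15] extended the method to actuator and sensor delays, under the name robust safety-critical traffic control (RSTC).

One scenario in [15] is the sudden acceleration of a follower. Performance is measured by the *safety region*, the range of perturbations that cause no rear-end collision, and simulations show that RSTC enlarges it. The erring driver there is the last one in a short chain. A driver near the front poses a different problem, since the error starts a wave that later drivers amplify, and the CAV must cancel this wave after a late start. How large can the safety region then be, and how does it depend on the delays?

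Existing CBF results do not answer this question. They treat prediction over an input delay [4], [5], feasibility of several constraints [7], output feedback [8], and cooperating CAVs among imperfectly modeled drivers [14]. They certify particular filters and do not bound what other controllers could achieve.

Limits for vehicle strings have been studied in other settings. Seiler, Pant and Hedrick [9] traced disturbance amplification to a complementary sensitivity integral. Farnam and Sarlette [2] proved impossibility results for nonlinear local controllers. Wu, Bayen and Mehta [13] computed numerically how many HVs one linear controller can stabilize under a safety constraint. To our knowledge, the dependence of the optimal safety region on delay and chain length has not been determined.

We determine it asymptotically for the linearized model of [15]. The chain is string unstable and may be heterogeneous, the head vehicle is steady, and the erring driver has a fixed position. There are two contributions.

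- For exact measurements and bounded CAV acceleration, we find the optimal safety region for integrable errors, including its leading constant. For persistent errors we find it up to a polynomial factor. With identical drivers, the number of followers that can be protected against a small error is asymptotically inversely proportional to the total delay.
- We show what produces this law. Removing the delay gives a polynomial lower bound on the region. Adding proportional measurement errors gives an exponential upper bound for identical drivers.

The proofs combine classical ideas: spectral factorization from prediction theory [12], duality for bounded analytic functions [3], the extremal role of square waves in approximation theory [1], and internal model control [6].

Section II gives the model, and Section III describes wave amplification. Section IV states the results, and Section V evaluates their constants. The proofs are in the appendices.

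## II. Mixed-autonomy traffic with delays and driver errors

The CAV has index $0$ and leads HVs $1,\dots,N$. The head vehicle drives at a constant speed $v^*>0$. Write $\tilde s_i=s_i-s_i^*$ and $\tilde v_i=v_i-v^*$ for the gap and speed perturbations. The chain starts at equilibrium, and all perturbations and inputs vanish for $t<0$.

**Driver error:** The followers obey the linearized model of [15]. As in [14], an error $d$ is added to a driver's acceleration, here that of HV-$k$:

$$
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad
\dot{\tilde v}_i=a_{i1}\tilde s_i-a_{i2}\tilde v_i+a_{i3}\tilde v_{i-1}+\mathbf 1_{i=k}\,d. \tag{1}
$$

**Actuator delay:** The command $u$ takes effect after a time $\tau_u\ge0$:

$$
\dot{\tilde s}_0=-\tilde v_0,\qquad \dot{\tilde v}_0(t)=a_0(t):=u(t-\tau_u). \tag{2}
$$

**Sensor delay:** The CAV receives the followers' states after a time $\tau_y\ge0$. Its own state is determined by its past commands. A *controller* is any deterministic causal map from the received signal to a locally integrable command. It may be nonlinear and time varying, and may have unlimited memory. We set

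$$\tau=\tau_u+\tau_y .$$

For $\tau>0$, the method of steps gives a unique closed-loop trajectory.

A trajectory is *safe* if it satisfies the time headway constraints of [15]:

$$
h_i=s_i-\psi_iv_i=h_i^*+\tilde s_i-\psi_i\tilde v_i\ge0,\qquad 0\le i\le N,\quad t\ge0. \tag{3}
$$

Here $h_i^*$ is the margin at equilibrium. The choice $\psi_i=0$ is plain collision avoidance.

**Definition 1 (Optimal safety region).** The radius $\Delta_N$ is the supremum of those $\Delta$ for which one controller with $|u|\le\bar u$ keeps the chain safe for every $d$ with $\int_0^\infty|d|\,dt\le\Delta$. The radius $\varepsilon_N$ is defined in the same way for errors with $\sup_t|d(t)|\le\varepsilon$.

An error of size $a_F$ and duration $t_F$ has integral $a_Ft_F$, the quantity used to measure the safety region in [15]. We consider one chain for each $N$.

**Assumption 1.** The numbers $k\ge1$, $\tau_u$, $\tau_y$, $\bar u>0$ and $v^*$ do not depend on $N$. For a fixed $c_*\in(0,1)$,

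$$
a_{i1},a_{i2},a_{i3}\in[c_*,1/c_*],\qquad 0\le\psi_i\le1/c_*,\qquad c_*\le h_i^*\le N^{1/c_*}.
$$

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $N$ or $i$. Asymptotic statements refer to $N\to\infty$.

## III. Preliminaries on wave amplification

### A. Transfer functions

Let

$$
D_i(s)=s^2+a_{i2}s+a_{i1},\qquad T_i=\frac{a_{i3}s+a_{i1}}{D_i},\qquad G_i=T_1\cdots T_i,\qquad G_0=1.
$$

The poles and zeros of all $T_i$ lie in a fixed compact subset of the open left half-plane. The position perturbations $p_i(t)=\int_0^t\tilde v_i$ have Laplace transforms

$$
\hat p_i=G_i\Big(\hat p_0+\mathbf 1_{i\ge k}\,\frac{g}{s^2}\,\hat d\Big),\qquad g=\frac{s^2}{D_kG_k}. \tag{4}
$$

The function $g$ has no poles in the closed right half-plane and has a double zero at $0$. At infinity,

$$
g(s)=\frac{s^k}{A_k}\big(1+O(1/|s|)\big),\qquad A_k=a_{13}a_{23}\cdots a_{k3}. \tag{5}
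$$

Each follower is a uniformly exponentially stable system, so

$$
|\tilde s_i(t)|+|\tilde v_i(t)|\le C\big(\|\tilde v_{i-1}\|_\infty+\min\{\|d\|_1,\|d\|_\infty\}\big),\qquad i\ge1. \tag{6}
$$

We write $\check H$ for the inverse Fourier transform of $H(j\omega)$, and $H*y$ for the convolution of $\check H$ with a signal $y$. We call $H$ *regular* if it is analytic in the right half-plane, smooth on its closure, real on the positive axis, and rapidly decreasing together with all its derivatives. Then $\check H$ is a real Schwartz function that vanishes for $t\le0$.

### B. Amplification area

**Definition 2.** The *amplification area* of the chain is

$$
\Lambda=\Lambda_N=\frac1\pi\int_{\mathbb R}\ell(\omega)\,d\omega,\qquad \ell(\omega)=\max_{0\le i\le N}\log|G_i(j\omega)|.
$$

We have $|T_i(j\omega)|>1$ exactly when $0<\omega^2<2a_{i1}+a_{i3}^2-a_{i2}^2$. Thus $\ell$ is even, nonnegative and supported in a fixed interval. It is $CN$-Lipschitz, and $\Lambda\le CN$. We use string instability in the following sense.

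**Assumption 2.** $\Lambda_N\ge N^{c_*}$ for all large $N$.

**Example 1 (Identical drivers).** If $T_i=T$ and $\omega_c^2=2a_1+a_3^2-a_2^2>0$, then Assumption 2 holds, with

$$
\Lambda_N=bN,\qquad b=\frac2\pi\int_0^{\omega_c}\log|T(j\omega)|\,d\omega. \tag{7}
$$

**Lemma 1 (A spectral factor for the chain).** There are a constant $\Omega$ and a zero-free function $M$, analytic off $[-j\Omega,j\Omega]$ and positive on the positive axis, with the following properties. Values on that segment are taken from the right.

1. $M$ is smooth on the closed right half-plane, and $|M|\ge1$ there. Each derivative of $\log M(j\omega)$ is bounded by a power of $N$.
2. $c\,e^{\ell(\omega)}\le|M(j\omega)|\le Ce^{\ell(\omega)}$, and $\log M(\sigma)\ge\Lambda\sigma/(\sigma^2+\Omega^2)$ for $\sigma>0$.
3. For $|s|\ge2\Omega$, we have $\log M(s)=\Lambda/s+E(s)$ with $|E|+|sE'|\le C\Lambda|s|^{-3}$. In this range $E(j\omega)$ is purely imaginary.

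*Proof.* Convolve $\ell$ with a smooth, even, compactly supported probability density scaled to width $1/N$. The result $\tilde\ell$ has the same integral, satisfies $|\tilde\ell-\ell|\le C$, and is supported in a fixed interval $[-\Omega,\Omega]$. Define

$$
\log M(s)=\frac1\pi\int\frac{\tilde\ell(\xi)}{s-j\xi}\,d\xi=\frac1\pi\int\frac{s\,\tilde\ell(\xi)}{s^2+\xi^2}\,d\xi .
$$

Its real part is the Poisson integral of $\tilde\ell$. This gives $|M|\ge1$ and property 2. It is also the Laplace transform of $\pi^{-1}\int\tilde\ell(\xi)e^{j\xi t}d\xi$, which is bounded by $N^{C_n}(1+t)^{-n}$ for each $n$. This gives property 1. Property 3 follows from $\frac{s}{s^2+\xi^2}=\frac1s-\frac{\xi^2}{s(s^2+\xi^2)}$. ∎

## IV. Optimal safety regions under actuator and sensor delays

### A. Safety under integrable errors

**Theorem 1 (Sharp safety region).** Under Assumptions 1 and 2, with $\tau>0$,

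$$
\boxed{\;\Delta_N=(16+o(1))\,\bar u\,\tau\,A_k\Big(\frac{\tau}{\Lambda_N}\Big)^{k/2}\exp\!\big(-2\sqrt{\tau\Lambda_N}\big).\;} \tag{8}
$$

For each fixed $\eta\in(0,1)$ and all large $N$, the radius $(1-\eta)\Delta_N$ is attained by a linear time-invariant controller that measures only $\tilde v_0(t)$ and $\tilde v_N(t-\tau_y)$. It keeps all gap and speed perturbations within $O(\Lambda_N^{-1/4})$.

*Proof.* For the upper bound, we show that safety bounds all positions polynomially. We then filter the trajectory so that the driver's error is visible at time $\tau$ while the CAV's response is not. For the lower bound, we construct a causal response that cancels the wave, and add harmonics to reduce its peak. Appendix B gives the details, using two lemmas from Appendix A. ∎

**Remark 1 (Origin of the exponent).** At large real $s$, the chain contributes the factor $M(s)\approx e^{\Lambda/s}$ and the delay contributes $e^{\tau s}$. The minimum of their product is about $e^{2\sqrt{\tau\Lambda}}$. The margins $h_i^*$ do not appear in (8), so enlarging all gaps by a power of $N$ leaves the asymptotic region unchanged when the drivers' coefficients are held fixed.

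**Example 2 (Form of the controller).** For a connected follower $m\ge k$, the CAV subtracts its own contribution from the measured speed and filters the remainder:

$$
e_m(t)=(\tilde v_m-G_m*\tilde v_0)(t-\tau_y),\qquad u=Q_m*e_m,\qquad Q_m=\frac{U D_k}{s\,T_{k+1}\cdots T_m}. \tag{9}
$$

By (4), $\hat e_m=e^{-\tau_ys}G_mg\hat d/s$. This does not depend on $u$, so the loop is well posed and

$$\hat a_0=e^{-\tau s}U\hat d. \tag{10}$$

Theorem 1 uses $m=N$ and a function $U$ for which $U$ and $U/s$ are regular. Then $Q_N$ is regular, and (9) is a causal convolution.

### B. Safety under persistent errors

**Theorem 2 (Persistent errors and unbounded commands).** Under Assumptions 1 and 2, with $\tau>0$,

$$\log(1/\varepsilon_N)=2\sqrt{\tau\Lambda_N}+O(\log N). \tag{11}$$

This remains true after either or both of the following changes to Definition 1:

- The errors are restricted to pulses $a_F\mathbf 1_{[0,t_F]}$ with $|a_F|\le\varepsilon$ and a fixed $t_F>0$.
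- The bound $|u|\le\bar u$ is replaced by the requirement $v_0\ge0$ that the CAV does not reverse.

*Proof.* See Appendix C. ∎

The upper bound on $\varepsilon_N$ therefore applies to RSTC with any tuning, provided the CAV does not reverse.

**Example 3 (Number of protected followers).** For identical string-unstable drivers, (7) and (11) show that the largest $N$ with $\varepsilon_N>\varepsilon$ satisfies

$$
N\sim\frac{\log^2(1/\varepsilon)}{4b\,(\tau_u+\tau_y)},\qquad\varepsilon\to0. \tag{12}
$$

**Remark 2 (Comparison of the two delays).** In [15, Remark 2], the effect of the sensor delay fades with time. That analysis concerns an initial estimation error, with drivers who follow the model exactly. When a driver can err, the two delays enter (8) and (12) on equal terms.

### C. Safety without delay and with measurement errors

**Theorem 3 (The neighboring regimes).** Let Assumptions 1 and 2 hold, and let $N$ be large.

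1. If $\tau=0$, a linear controller that measures $\tilde v_0$ and $\tilde v_k$ keeps the chain safe, with $|u|\le\bar u$, whenever $\|d\|_1\le c\Lambda_N^{-k-1}$.
2. Let $\tau>0$ and fix $\rho\in(0,1]$. Suppose a controller with $|u|\le\bar u$ keeps the chain safe for all $|d|\le\varepsilon$ and all measurement errors bounded by $\rho\varepsilon$ in each received follower state. Then $\varepsilon\le e^{-c\Lambda_N}$.

*Proof.* See Appendix D. ∎

Part 2 includes controllers that ignore the followers. It also shows that no controller can attain (11) under such measurement errors, even when every follower is connected.

## V. Numerical values

The optimal velocity model in [15] has $a_1\approx0.933$, $a_2=1.5$ and $a_3=0.9$ in SI units. This gives $\omega_c\approx0.652$ rad/s, and quadrature in (7) gives $b\approx5.0\times10^{-3}\ \mathrm{s}^{-1}$.

With the actuator delay $\tau_u=0.4$ s alone, the exponent $2\sqrt{bN\tau}$ is about $0.090\sqrt N$. Adding the sensor delay $\tau_y=0.8$ s raises it to about $0.156\sqrt N$ and divides the limit (12) by three.

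These values describe long chains. The analysis requires $\sqrt{bN/\tau}$ to be large compared with $\omega_c$, and for $\tau=1.2$ s the two are equal near $N=100$. Formula (8) does not predict the short-chain simulations of [15].

## VI. Conclusion

For long linearized string-unstable chains with exact measurements, we found the optimal safety region against an error by a driver in a fixed position. Its exponent is $2\sqrt{(\tau_u+\tau_y)\Lambda_N}$, and its leading constant is explicit for integrable errors. The controller that attains the limit relies on an exact model and serves to prove sharpness. Nonlinear car-following laws remain open here, as does an erring driver whose position grows with $N$.

## Appendix A. Two asymptotic lemmas

Let $\tau>0$ and let $N$ be large. Set

$$
\lambda=\sqrt{\Lambda/\tau},\qquad \mu=\sqrt{\tau\Lambda}=\tau\lambda,\qquad z=s/\lambda,
$$

so that $\tau s=\mu z$ and $\Lambda/s=\mu/z$. Also set

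$$
P=\frac{\lambda^ke^{2\mu}}{A_k\sqrt{4\pi\mu}},\qquad
\Delta^\circ=\frac{8\bar u}{\lambda P}\sqrt{\frac\mu\pi}=16\,\bar u\,\tau A_k\lambda^{-k}e^{-2\mu}.
$$

Formula (8) states that $\Delta_N\sim\Delta^\circ$.

For a fixed $\delta>0$, we use the cutoff

$$F(z)=\exp\big(-\delta(z^{1/2}+z^{-1/2})\big),$$

with principal branches. In the closed right half-plane $|F|\le1$, and $F$ and its derivatives vanish faster than any power at $0$ and $\infty$. Constants may depend on $\delta$.

**Lemma 2 (Saddle point).** Let $f(z)=M(\lambda z)g(\lambda z)e^{\mu z}$. Let $\Gamma_0$ be the counterclockwise arc $e^{j\vartheta}$, $|\vartheta|\le\pi/3$. Then $\int_{\Gamma_0}|f||dz|=O(P)$, and

$$
\frac1{2\pi j}\int_{\Gamma_0}f\varphi\,dz=P\big(\varphi(1)+O(\|\varphi\|_{C^2}/\mu)\big).
$$

On $\mathcal R=\{1/2\le|z|\le2,\ |\arg z|\ge\pi/3\}$, we have $f=O(Pe^{-\mu/2})$.

*Proof.* By (5) and Lemma 1,

$$f(z)=A_k^{-1}(\lambda z)^ke^{\mu(z+1/z)}\big(1+O(1/\mu)\big),\qquad 1/2\le|z|\le2 .$$

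On $\Gamma_0$ the exponential equals $e^{2\mu\cos\vartheta}$, whose integral is $e^{2\mu}\sqrt{\pi/\mu}\,(1+O(1/\mu))$. Expand $e^{j(k+1)\vartheta}\varphi(e^{j\vartheta})$ at $\vartheta=0$. The linear term integrates to zero, and the quadratic remainder gives the stated error. On $\mathcal R$, use $\operatorname{Re}(z+1/z)\le5/4$. ∎

**Lemma 3 (Stationary phase).** Let $\varphi$ be smooth on $(0,\infty)$, and let it and its derivatives vanish faster than any power at both ends. For $\nu\ge1$ define

$$
\mathcal I_\nu\varphi(\theta)=\sqrt{\frac\nu\pi}\int_0^\infty\varphi(x)x^{-3/2}e^{j\nu(\theta x+1/x)}dx .
$$

Then

$$
\|\mathcal I_\nu\varphi\|_1\le C\big(\|x^{-3/2}\varphi\|_2+\|x^{-7/2}\varphi\|_2+\|(x^{-3/2}\varphi)'\|_2\big). \tag{13}
$$

As $\nu\to\infty$, in both $L^\infty(\mathbb R)$ and $L^1(\mathbb R)$,

$$
\mathcal I_\nu\varphi(\theta)-\mathbf 1_{\theta>0}\,\varphi(\theta^{-1/2})e^{j(2\nu\sqrt\theta+\pi/4)}\longrightarrow0. \tag{14}
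$$

*Proof.* Plancherel's theorem and one integration by parts bound $\|(1+|\theta|)\mathcal I_\nu\varphi\|_2$ by the right side of (13). The Cauchy–Schwarz inequality then gives (13). It also shows that the $L^1$ tails are small uniformly in $\nu$.

The second derivative of the phase is $2\nu x^{-3}$. Van der Corput's second derivative estimate [10, Ch. VIII], applied on dyadic intervals, gives

$$
\|\mathcal I_\nu\varphi\|_\infty\le C\sum_{n\in\mathbb Z}\ \sup_{2^n\le x\le2^{n+1}}\big(|\varphi|+x|\varphi'|\big).
$$

It therefore suffices to prove uniform convergence when $\varphi$ is supported in some $[x_1,x_2]\subset(0,\infty)$. For $\theta\in[x_2^{-2}/2,\,2x_1^{-2}]$, this is the stationary phase formula at the nondegenerate point $x=\theta^{-1/2}$. For all other $\theta$, integration by parts gives a uniform bound $O(\nu^{-1/2})$. Uniform convergence and the tail bound give $L^1$ convergence. ∎

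## Appendix B. Proof of Theorem 1

### Upper bound

Suppose a controller is safe for $\|d\|_1\le\Delta$. Since $\Delta^\circ\to0$ and we may decrease $\Delta$, we can assume $\Delta\le1$.

**Step I: Bound the positions.** The input bound implies

$$|p_0(t)|\le N^C(1+t)^2. \tag{15}$$

With $p_{-1}=0$, condition (3) reads $\psi_i\dot p_i+p_i\le p_{i-1}+h_i^*$. Since $p_i(0)=0$, induction gives $p_i\le h_0^*+\dots+h_i^*$. Thus $p_i\le L:=\sum_lh_l^*\le N^C$, and $|p_i|\le2L-p_i$.

For $0<\sigma\le1/N$, we have $T_i(\sigma)=1+O(\sigma)$ and hence $|G_i(\sigma)|\le C$. By (4) and (15),

$$\int_0^\infty e^{-\sigma t}|p_i|\,dt\le\frac{2L}\sigma+|\hat p_i(\sigma)|\le N^C\sigma^{-3}.$$

The choice $\sigma=1/(N+t)$ gives $\int_0^t|p_i|\le N^C(1+t)^3$. Integration by parts yields

$$\int_0^\infty|p_i(t)|(1+t)^{-4}dt\le N^C. \tag{16}$$

Run the controller with the errors $d$ and $-d$. It receives the same data until time $\tau_y$, so the CAV moves identically in both runs until time $\tau$. From now on, $p_i$ and $a_0$ denote half the difference of the two runs. They satisfy (4), (15), (16) and $|a_0|\le\bar u$. In addition,

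$$p_0(t)=0\quad\text{for }t\le\tau. \tag{17}$$

**Step II: Filter the trajectory.** Let

$$\Phi(z)=\frac{z^{3/2}F(z)}{(1+z)^2},\qquad \Psi=(s^2M\Phi)*p_0+(M\Phi g)*d .$$

Both filters are regular. Choose a smooth even cutoff $\chi(\omega)$ that equals $1$ on $[-2\Omega,2\Omega]$ and is supported in $[-3\Omega,3\Omega]$. On the imaginary axis put

$$
R=(1-\chi)M\Phi,\qquad H_i=\chi\,s^2\Phi\,\frac{M\,\overline{G_i}}{\sum_{l=k}^N|G_l|^2},\qquad k\le i\le N.
$$

Since $\sum_iH_iG_i=\chi s^2M\Phi$, equation (4) gives

$$
\Psi=\sum_{i=k}^NH_i*p_i+(s^2R)*p_0+(Rg)*d. \tag{18}
$$

On the support of $\chi$, the moduli of $G_0,\dots,G_k$ are bounded above and below. Lemma 1 therefore shows that the fraction in $H_i$ is bounded there. Each of its derivatives is at most a power of $N$, because this holds for the logarithmic derivatives of $M$ and $G_l$.

On the same set, $\Phi$ and its derivatives are $O(e^{-c\sqrt\lambda})$. Hence

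$$|\check H_i(t)|\le N^Ce^{-c\sqrt\lambda}(1+|t|)^{-4}.$$

By (16) and Assumption 2, the sum in (18) is $o(1)$ at $t=\tau$.

On the support of $1-\chi$ we have $|M|=1$, so the last term of (18) is $O(\Delta\lambda^{k+1})$. Also $(s^2R)*p_0=R*a_0$. Therefore

$$|\Psi(\tau)|\le\bar u\|\check R\|_1+O(\Delta\lambda^{k+1})+o(1). \tag{19}$$

For later use, note that the kernel of $s^2R$ is bounded by $N^C(1+|t|)^{-4}$. Thus (16) and (18), without further use of the input bound, give

$$|\Psi(t)|\le N^C(1+t)^4,\qquad t\ge0. \tag{20}$$

**Step III: Evaluate both sides.** By (17) and causality, the first term in the definition of $\Psi$ vanishes at $\tau$. Take $d=(\Delta/t_F)\mathbf 1_{[0,t_F]}$ and let $t_F\to0$ with $N$ fixed. The bound (19) is uniform in $t_F$, and

$$\Psi(\tau)\longrightarrow\frac{\Delta\lambda}{2\pi j}\int_{j\mathbb R}f\Phi\,dz .$$

Replace the segment $[-j,j]$ by the right unit semicircle. The remaining rays contribute $O(\Delta\lambda^{k+1})$. By Lemma 2, the limit is

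$$\Delta\lambda P\big(e^{-2\delta}/4+o(1)\big). \tag{21}$$

To estimate $\|\check R\|_1$, let

$$
\varphi(x)=x^{3/2}\,\overline{\Phi(jx)},\qquad \varphi_N(x)=(1-\chi(\lambda x))\,e^{-E(j\lambda x)}\varphi(x).
$$

Conjugate symmetry and Lemma 1 give

$$\check R(-\tau\theta)=\frac{\lambda}{\sqrt{\pi\mu}}\operatorname{Re}\mathcal I_\mu\varphi_N(\theta).$$

Where $\chi(\lambda x)\ne1$, the function $E(j\lambda x)$ is imaginary and is $O(\mu^{-1}x^{-3})$, with $x$-derivative $O(\mu^{-1}x^{-4})$. Since $\varphi$ vanishes to infinite order at $0$, the difference $\varphi_N-\varphi$ tends to zero in the norms on the right of (13). We may therefore apply (14) to $\varphi$.

The mean of $|\cos|$ is $2/\pi$. Averaging the fast phase, after approximating the amplitude in $L^1$ by step functions, gives

$$
\|\check R\|_1=\sqrt{\frac\mu\pi}\Big(\frac2\pi\int_0^\infty|\varphi(\theta^{-1/2})|\,d\theta+o(1)\Big).
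$$

Since $|\varphi(x)|\le x^3/(1+x^2)$, the integral is at most $\int_0^\infty2(1+x^2)^{-1}dx=\pi$. Thus $\|\check R\|_1\le(2+o(1))\sqrt{\mu/\pi}$.

Together, (19) and (21) give $\Delta\le(e^{2\delta}+o(1))\Delta^\circ$, uniformly over controllers. Letting $\delta\to0$ proves $\limsup\Delta_N/\Delta^\circ\le1$.

### Lower bound

**Step I: Cancel the wave causally.** Let $K(z)=(1+z)z^{-3/2}F(z)$. Let $\Gamma$ be the counterclockwise arc $e^{j\vartheta}$, $|\vartheta|\le3\pi/4$. Define

$$
I(z)=\frac1{2\pi j}\int_\Gamma\frac{f(\zeta)}{K(\zeta)}\frac{d\zeta}{\zeta-z},\qquad
U_1(s)=\frac{K(z)I(z)}{M(s)}-\mathbf 1_{|z|<1}\,g(s)e^{\tau s}.
$$

The inner boundary value of $I$ on $\Gamma$ exceeds the outer one by $f/K$. The indicator term cancels this jump, so $U_1$ continues analytically across the arc, including at $z=\pm j$. The factor $F$ gives rapid decay at infinity. Near $0$, the function $U_1$ equals $-ge^{\tau s}$ plus a term that vanishes to infinite order. Hence $U_1$ and $U_1/s$ are regular.

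Uniformly for imaginary $z\ne\pm j$, we claim that

$$
I(z)=\frac{P}{K(1)}\,\frac{1+O(1/\mu)}{1-z},\qquad I'(z)=O(P). \tag{22}
$$

On $\Gamma_0$, apply Lemma 2 to $\varphi(\zeta)=(1-z)/(K(\zeta)(\zeta-z))$, whose $C^2$ norm is bounded uniformly in $z$. Deform the rest of $\Gamma$ within $\mathcal R\cap\{|\arg\zeta|\le3\pi/4\}$, outward if $|z|<1$ and inward if $|z|>1$. This does not cross $z$, and it leaves the contour a fixed distance from $z$. That part contributes $O(Pe^{-\mu/2}/|1-z|)$. Differentiation on the same contours bounds $I'$. This proves (22).

**Step II: Reduce the peak acceleration.** Fix an integer $n_0\ge2$, on which constants may now also depend. For odd $n<n_0$, let

$$\gamma_n=\frac4{\pi n}\Big(1-\frac n{n_0}\Big),\qquad \Pi(\zeta)=\sum_n\gamma_n\zeta^n .$$

On the unit circle, $\operatorname{Im}\Pi$ is a Fejér mean of the square wave $\operatorname{sgn}\sin\vartheta$. By the maximum principle,

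$$|\operatorname{Im}\Pi(\zeta)|\le1\quad\text{for }|\zeta|\le1. \tag{23}$$

For $n\ge3$, let $X_n(z)$ be the function

$$e^{-(n^2-1)\mu/z}\Big(\frac{n+z}{n-z}\Big)^n$$

minus its principal part at $z=n$. It is bounded and analytic in the right half-plane. Cauchy's formula on $|z-n|=1$ shows that the principal part has coefficients $O(e^{-\mu})$. With $P_1=P/(K(1)\gamma_1)$, set

$$
U=U_1+\frac{P_1}{M}\sum_{n\ge3}\frac{\gamma_n}{\sqrt n}\,(z/n)^{-3/2}F(z/n)^nX_n(z).
$$

Both $U$ and $U/s$ are regular. We use this $U$ in (9), with $m=N$.

To describe $U$ on the imaginary axis, put

$$
Z(z)=F(z)\frac{1+z}{1-z},\qquad S_n(z)=\frac{e^{-n^2\mu/z}}{\sqrt n}(z/n)^{-3/2}Z(z/n)^n .
$$

Then $|Z(jx)|\le1$. Let $w$ denote a weight $\exp(-c(|z|^{1/2}+|z|^{-1/2}))$, in which $c$ may be decreased to absorb powers of $|z|$. By (22),

$$
U=\frac WM-\mathbf 1_{|z|<1}\,ge^{\tau s},\qquad
W=P_1\Big(e^{\mu/z}\sum_n\gamma_nS_n+O(w/\mu)\Big)=O(Pw). \tag{24}
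$$

On the whole axis, $1/M=e^{-\mu/z}+O(\mu^{-1}|z|^{-3})$. For $|\omega|\ge2\Omega$ this follows from Lemma 1. For smaller $|\omega|$, the difference is at most $2$ while $\mu^{-1}|z|^{-3}\ge c\mu^2$. Consequently,

$$\int_{\mathbb R}\Big|U-P_1\sum_n\gamma_nS_n\Big|\,d\omega=O(P\lambda/\mu).$$

The substitution $\omega=n\lambda x$ gives

$$
\check S_n(\tau\theta)=\frac\lambda{\sqrt{\pi\mu}}\operatorname{Re}\Big(e^{-3j\pi/4}\,\mathcal I_{n\mu}\big[Z(j\,\cdot)^n\big](\theta)\Big).
$$

By Lemma 3, uniformly for $\theta>0$,

$$
\check U(\tau\theta)=\frac{\lambda P_1}{\sqrt{\pi\mu}}\Big(\operatorname{Im}\Pi\big(Z(j\theta^{-1/2})e^{2j\mu\sqrt\theta}\big)+o(1)\Big).
$$

Using (23) and $K(1)=2e^{-2\delta}$, we obtain

$$
\|\check U\|_\infty\le\Big(\frac{e^{2\delta}}{1-1/n_0}+o(1)\Big)\frac{\bar u}{\Delta^\circ}.
$$

Given $\eta$, choose $\delta$ small and $n_0$ large. By (10), for large $N$ we then have $|u|\le\bar u$ whenever $\|d\|_1\le(1-\eta)\Delta^\circ$.

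**Step III: Verify safety.** The closed-loop transfer functions from $d$ are

$$
-\frac{e^{-\tau s}U}{s^2}\ \text{ for }\tilde s_0,\qquad
\frac{G_ie^{-\tau s}U}{s}\ \text{ for }\tilde v_i\ (i<k),\qquad
\frac{G_i(e^{-\tau s}U+g)}{s}\ \text{ for }\tilde v_i\ (i>k). \tag{25}
$$

Substitute (24). Since $|G_i|\le C|M|$, the terms containing $W$ have $L^1(d\omega)$ norm $O(P)$.

In the first two expressions, the remaining term is supported on $|\omega|<\lambda$. Its norm is $O(\lambda^{k+1})$, because $g$ has a double zero at $0$. In the third expression, the remaining term is

$$\mathbf 1_{|\omega|>\lambda}\,\frac{s\,T_{k+1}\cdots T_i}{D_k}=O(\omega^{-2}),$$

uniformly in $i$. All impulse responses in (25) are therefore bounded by $CP$.

By (6), every gap and speed perturbation is now $O(P\Delta^\circ)=O(\mu^{-1/2})$. This tends to zero while $h_i^*\ge c_*$, so (3) holds for large $N$. Since $\eta$ is arbitrary, this and the upper bound prove the theorem. ∎

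## Appendix C. Proof of Theorem 2

**Step I: Upper bound.** Take $d=a_F\mathbf 1_{[0,t_F]}$ with $a_F=\min\{\varepsilon,1/t_F\}$. If the input bound is replaced by $v_0\ge0$, then $-v^*t\le p_0\le h_0^*$, so (15) still holds. In either case (16), (17) and (20) hold, and

$$
\Psi(\tau)=\frac{a_F}{2\pi j}\int_{j\mathbb R}f(z)\Phi(z)\frac{1-e^{-t_F\lambda z}}z\,dz .
$$

Use the same contour as for (21). On $\Gamma_0$ we have $|e^{-t_F\lambda z}|\le e^{-t_F\lambda/2}$, so Lemma 2 gives $\Psi(\tau)=a_FP(e^{-2\delta}/4+o(1))$. By (20), $a_F\le N^C/P$. For large $N$ this forces $\varepsilon=a_F\le N^C/P$.

**Step II: Lower bound.** Use the controller of Appendix B with $n_0=2$. Then $U=U_1$ and $W=KI$. By (22), $|W|+|\partial_\omega W|\le CPw$ on the axis away from $|z|=1$. Also, $G_i/M$ and its derivative are bounded by $N^C$.

Let $H$ be $U$ or one of the functions in (25). It is smooth across $|z|=1$. Differentiating (24) on each side gives $\|H\|_2+\|\partial_\omega H\|_2\le N^CP$, since the terms containing $g$ contribute only powers of $N$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\check H\|_1\le N^CP$.

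By (6), the command and all perturbations are at most $N^CP\|d\|_\infty$. Thus safety, $|u|\le\bar u$ and $v_0\ge0$ all hold when $\|d\|_\infty\le N^{-C'}/P$, for a suitable constant $C'$. Since $\log P=2\mu+O(\log N)$, this proves (11) in all the stated cases. ∎

## Appendix D. Proof of Theorem 3

**Part 1.** Take $U=-g(1-1/M)^{k+2}$. Lemma 1 and the inequality $|1-e^{-\zeta}|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$ give

$$|1-1/M|\le C\min\{1,\Lambda/|s|\}$$

in the closed right half-plane. Therefore $Q_k=UD_k/s$ is bounded and analytic there, and is $O(1/|s|)$ for fixed $N$. It has a causal square-integrable kernel, so (9) with $m=k$ defines a controller.

By (5), the functions $U$, $U/s$ and $U/s^2$ have $L^1(d\omega)$ norms $O(\Lambda^{k+1})$. Moreover $|U+g|\le C|g|/|M|$. For $i>k$, the function $G_i(U+g)/s$ is thus bounded by $C$ on $|\omega|\le2\Omega$, and by $|U/s|+C\omega^{-2}$ elsewhere.

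By (25) with $\tau=0$ and by (6), the command and all perturbations are at most $C\Lambda^{k+1}\|d\|_1$. This proves part 1.

**Part 2.** We may assume $\varepsilon\le1$. The system matrix has uniformly bounded absolute row sums. Hence there is a constant $\sigma_0\ge1$ such that each component of the uncontrolled response to $d$ is at most $e^{\sigma_0t}\|d\|_1$.

Put $\sigma=3\sigma_0$ and define $t_1$ by $e^{2\sigma_0t_1}=M(\sigma)$. Lemma 1 gives $t_1\ge c\Lambda$. Take

$$d=\rho\,\varepsilon\,e^{-\sigma_0t_1}\mathbf 1_{[0,1]}.$$

Until time $t_1$, admissible measurement errors can cancel the uncontrolled response to either $d$ or $-d$. The controller then issues the same commands in both runs, so the half-difference satisfies $p_0=0$ on $[0,t_1]$. By (15),

$$|\hat p_0(\sigma)|\le N^Ce^{-2\sigma_0t_1}.$$

Both runs are safe, so (20) holds. The function $\Psi$ vanishes for $t\le0$, and its Laplace transform at $\sigma$ gives

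$$M(\sigma)\,\Phi(\sigma/\lambda)\,\big|\sigma^2\hat p_0(\sigma)+g(\sigma)\hat d(\sigma)\big|\le N^C .$$

Here $\Phi(\sigma/\lambda)\ge e^{-C\sqrt\lambda}$ and $g(\sigma)\hat d(\sigma)\ge c\,\varepsilon e^{-\sigma_0t_1}$. It follows that

$$\varepsilon\le N^Ce^{C\sqrt\lambda}e^{-\sigma_0t_1}.$$

Since $\sqrt\lambda=O(\Lambda^{1/4})$ and $\log N=o(\Lambda)$, this is at most $e^{-c\Lambda}$ for large $N$. ∎
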